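\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\brho}{\boldsymbol{\rho}}

\begin{document}
\title{Flow-Level Stability under Back-Pressure with Concave Weights: An Exact Condition for Separating Congestion Control from Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Back-pressure scheduling on the logarithms of MAC-layer queue lengths is known to stabilize a wireless network with arriving and departing files, provided that congestion windows are bounded and clocked by the ingress queue, and that file sizes are bounded or finite mixtures of geometric distributions. We determine how far this separation extends for fixed routes, i.i.d.\ arrivals and loads strictly inside the capacity region. We show that the number of files and the MAC-layer queues remain stable when file sizes have only a finite mean and windows are unbounded, even if the windows are clocked by end-to-end acknowledgments with bounded return delay. More generally, suppose only that at least $\psi(n)\le n$ packets are queued along the route of any source with $n$ waiting files, and let the weight function $g$ be concave, increasing and unbounded. Assuming that sources do not stall and that slots without arrivals occur, every such system empties in finite mean time if and only if $g(\psi(n))/g(2n)\to1$. For window schemes this says that $g$ is slowly varying.
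\end{abstract}

\section{Introduction}\label{sec:intro}
A wireless network has to decide in every time slot which of its interfering links may transmit. The \textit{back-pressure} rule of Tassiulas and Ephremides \cite{TE} makes this decision from differences of queue lengths, and it is throughput optimal for a fixed set of flows. In that setting, queue lengths can be replaced by a wide range of functions of them; see, e.g., \cite{ESP}. Data traffic, however, consists of files that come and go. Most packets of a large file wait at the Transport layer, where the scheduler cannot see them. The scheduler therefore acts on a picture of the backlog that has been distorted by the congestion controller.

Flow-level stability in this situation was established in \cite{LSS,MS} for controllers derived from $\alpha$-fair utilities. The work closest to ours is that of Ghaderi, Ji and Srikant \cite{GJS}. They showed that fairness is not needed if link weights are differences of $g(q)=\log(1+q)/h(q)$, where $q$ is a MAC-layer queue length and $h$ is constant or slowly increasing. Their main theorem \cite[Theorem 1 and Remarks 1, 3]{GJS} has three restrictions:
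(a) the windows are \textit{ingress queue-based}, so a packet is replaced as soon as it leaves its first queue, whereas TCP waits for an acknowledgment from the destination;
(b) the windows are bounded;
(c) file sizes are bounded or finite mixtures of geometric distributions, and the number of arrivals per slot has a finite variance.
The theorem also does not say which weight functions permit such a separation.

We remove the three restrictions and characterize the weight functions. Throughout, routes are fixed, arrivals are i.i.d.\ over slots, the load is strictly inside the capacity region, and $g$ is concave, increasing and unbounded. We say that a congestion controller has \textit{floor} $\psi$ if at least $\psi(n)\le n$ packets are queued along the route of any source with $n$ waiting files. The controller may otherwise be adversarial and may know all file sizes. Our results are as follows.
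\begin{itemize}
\item If $g(\psi(n))/g(2n)\to1$, then the number of files and the MAC-layer queues are stable under a first-moment assumption alone. For logarithmic weights, this covers ingress windows and end-to-end windows of any size at least one, the latter with a bounded return delay for acknowledgments.
\item If, in addition, sources do not stall and slots without arrivals occur, then the whole network empties in finite mean time. The emptying time has a finite moment of order $\gamma\ge1$ exactly when the work arriving in a slot does.
\item If $g(\psi(n))/g(2n)\not\to1$, then some controller with floor $\psi$ and some service discipline make the mean emptying time of a two-link network infinite. For classical back-pressure, $g(q)=q$, suitably varied bounded ingress windows even make the number of files grow linearly with positive probability.
\end{itemize}
\textit{Thus neither ingress feedback nor light tails are needed for the separation. What is needed is that $g$ cannot distinguish, asymptotically, between $\psi(n)$ and $2n$ packets.}

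We take from \cite{GJS} the idea that a logarithm hides constant factors. There it is applied to the ratio between the expected total backlog of a source and its ingress queue. In our model this ratio is unbounded, because a single file may be huge and because the ingress queue may be empty while many files wait. We therefore weigh a waiting packet by the congestion along its entire route. We also normalize the Lyapunov function so that it is Lipschitz, which allows the tails of large files to be charged at a flat rate. Lyapunov functions of linear growth are a familiar tool (see, e.g., \cite{STZ}), and residual file sizes enter the Lyapunov functions of \cite{Bramson,PTFA}.

Some related results concern different models. General file sizes have been studied for bandwidth-sharing networks, in which rates are a prescribed function of the numbers of flows and there are no packet queues. Bramson \cite{Bramson} proved stability of max-min fairness under a $2+\delta$ moment assumption, and \cite{PTFA,FW} proved stability of fluid models for $\alpha$-fairness. Seferoglu and Modiano \cite{SM} adapt back-pressure to TCP for a fixed set of flows. Van de Ven, Borst and Shneer \cite{VBS} showed that max weight scheduling can be unstable at the flow level when flows have their own queues and time-varying rates. Our counterexample has two queues and a fixed rate set.

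Section \ref{sec:system} sets up the model and Section \ref{sec:algorithm} specifies the scheduler. The stability theorem is stated and proved in Section \ref{sec:proof}, and its converse in Section \ref{sec:converse}. We conclude in Section \ref{sec:conclusion}. Three technical lemmas are proved in the appendices.

\section{System Model}\label{sec:system}
\subsection*{Model of wireless network}
The network has finitely many nodes and a set $\cL$ of directed links. Time is slotted. In each slot the network uses one rate vector from a finite set $\cR\subset\Zp^{\cL}$. Let $r_{max}$ be the largest link rate. At most $c_0:=|\cL|r_{max}$ packets are then transmitted in a slot. Each source $s$ in a finite set $\cU$ sends files to a destination $d(s)$ over a fixed route.

In each slot, a finite batch of files arrives. Every file has a source and a size, which is a positive integer number of packets. The batches are i.i.d.\ over slots, and arbitrary dependence is allowed within a batch. Let $A_s(t)$ be the total size of the files arriving at $s$ in slot $t$, and let $A(t)=\sum_sA_s(t)$. Our standing moment assumption is only that
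\[
\rho_s:=\E[A_s(t)]<\infty,\qquad s\in\cU .
\]
We write $\brho=[\rho_s]$, $\bar\rho=\sum_s\rho_s$ and $p_0=\Pp(A(t)=0)$.

\subsection*{Model of Transport and MAC layers}
A new file is stored at the Transport layer of its source. The congestion controller \textit{injects} its packets into the first MAC-layer queue of the route, called the ingress queue. Let $U_f(t)$ be the \textit{residual} of file $f$, that is, its number of Transport-layer packets at the beginning of slot $t$. The file is \textit{waiting} if $U_f(t)>0$. Let $N_s(t)$ be the number of waiting files at $s$. Let $S_s(t)$ be the number of packets with destination $d(s)$ in the MAC-layer queues along the route of $s$.

Let $\psi:\Zp\to\Zp$ be nondecreasing with $\psi(n)\le n$. The controller has \textit{floor} $\psi$ if
\begin{equation}\label{eq:floor}
S_s(t)\ge\psi(N_s(t))\qquad\text{for all $s$ and all $t\ge0$.}
\end{equation}
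It \textit{does not stall} if there is an integer $D\ge0$ such that, whenever the network holds a packet at time $t$, some MAC-layer queue is nonempty at one of the times $t,\dots,t+D$. Injections may be randomized, may be arbitrarily large, and may depend on the entire past of the network, including the sizes of the files present.

The two main examples are window schemes. In both, window sizes vary arbitrarily in $\{1,2,\dots\}$, and a waiting file injects until its window is full.
\begin{itemize}
\item An \textit{ingress window} counts the packets of the file in the ingress queue. Each waiting file has a packet there, so $\psi(n)=n$ is a floor and we may take $D=0$.
\item An \textit{end-to-end window} counts the unacknowledged packets of the file. Acknowledgments return within $D$ slots of delivery, and no bound is imposed on the forward delay. Each waiting file has a packet that is either queued on its route or was delivered in the last $D$ slots. A source has at most $Dr_{max}$ packets of the second kind (we assume the initial state is consistent with this). Hence $\psi(n)=(n-Dr_{max})^+$ is a floor. If all MAC-layer queues are empty at times $t,\dots,t+D$, then no file can be waiting at time $t+D$, so the scheme does not stall.
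\end{itemize}
Sublinear floors describe controllers that keep only some of their connections active.

\subsection*{Routing and queue dynamics}
As in \cite{GJS}, nodes keep one MAC-layer queue per destination and use fixed, loop-free next-hop tables. Let $\cK$ be the set of (node, destination) queues that lie on some route, and let $q_k(t)$ be the length of queue $k$ at the beginning of slot $t$. Queue $k$ transmits over a fixed link to the next queue $k^+$. If that link ends at the destination, the packet leaves and we set $q_{k^+}\equiv0$. Let $P_s\subseteq\cK$ be the set of queues on the route of $s$, so that $S_s=\sum_{k\in P_s}q_k$. We put $\hat q_s=\max_{k\in P_s}q_k$.

Let $z_k(t)$ be the number of packets sent by queue $k$ in slot $t$. Service is \textit{nonidling}: $z_k(t)$ is the minimum of $q_k(t)$ and the rate offered to $k$. The service discipline, which chooses the packets to be sent, is arbitrary and may depend on the entire past.

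We measure congestion by
\[
X(t)=\sum_kq_k(t)+\sum_sN_s(t),\qquad Q(t)=\sum_kq_k(t)+\sum_fU_f(t).
\]
The quantity $X(t)$ bounds both the MAC-layer queues and the number of files in the network, and $Q(t)$ is the total number of packets. The initial state is deterministic with $Q(0)<\infty$.

For fixed routes, the capacity region $\cC$ consists of the loads whose link loads are dominated by a point of the convex hull $\mathrm{Co}(\cR)$. The load is \textit{strictly inside} $\cC$ if there are $\epsilon>0$ and $\mu\in\mathrm{Co}(\cR)$ with
\begin{equation}\label{eq:capacity}
\sum_{s:\ \ell\text{ is on the route of }s}(\rho_s+\epsilon)\le\mu_\ell,\qquad\ell\in\cL .
\end{equation}

\section{Description of Scheduling Algorithm}\label{sec:algorithm}
We use the scheduler of \cite{GJS} with a general \textit{weight function}, by which we mean a concave, increasing, unbounded function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. In slot $t$:
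\begin{itemize}
\item Queue $k$ computes $w_k(t)=g(q_k(t))-g(q_{k^+}(t))$.
\item Link $\ell$ gets the weight $W_\ell(t)=\max\bigl(\{0\}\cup\{w_k(t):k\text{ uses }\ell\}\bigr)$.
\item The network chooses $r(t)\in\cR$ to maximize $\sum_\ell r_\ell W_\ell(t)$.
\item Link $\ell$ offers the rate $r_\ell(t)$ to one of its queues with $w_k(t)=W_\ell(t)$, and is silent if there is none.
\end{itemize}
Ties are broken arbitrarily. Keeping links with negative differentials silent is the usual convention. It is automatic in the rule of \cite{GJS} when $\cR$ allows links to be switched off.

The condition that relates the scheduler to the congestion controller is
\begin{equation}\label{eq:cond}
\lim_{n\to\infty}\frac{g(\psi(n))}{g(2n)}=1 .
\end{equation}
It implies $\psi(n)\to\infty$ and, since $\psi(n)\le n$, also $g(n)/g(2n)\to1$. By monotonicity, $g$ is then \textit{slowly varying}: $g(cx)/g(x)\to1$ as $x\to\infty$ for each $c>0$. For the two window floors above, \eqref{eq:cond} is equivalent to slow variation. In particular, it holds for these floors and every weight function $\log(1+x)/h(x)$ with $h$ nondecreasing.

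\section{System Stability}\label{sec:proof}
Define $\tau_B=\min\{t\ge1:X(t)\le B\}$ and the emptying time $\tau=\min\{t\ge1:Q(t)=0\}$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\brho$ be strictly inside $\cC$, let the congestion controller have floor $\psi$, and let the weight function $g$ satisfy \eqref{eq:cond}. Then there are constants $B$ and $C$ such that the following hold for every nonidling service discipline and every initial state.
\begin{itemize}
\item[(i)] $\E[\tau_B]\le C(1+Q(0))$.
\item[(ii)] $\displaystyle\lim_{x\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pp(X(t)>x)=0$.
\item[(iii)] Suppose also that $p_0>0$ and that the controller does not stall. Then $\E[\tau]\le C(1+Q(0))$. For every $\gamma>1$ with $\E[A(0)^\gamma]<\infty$, there is a constant $C_\gamma$ such that
\[
\E[\tau^\gamma]\le C_\gamma(1+Q(0))^\gamma,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[Q(t)^{\gamma-1}]\le C_\gamma .
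\]
\end{itemize}
The constants depend only on the network, the arrival law, $g$, $\psi$ and, in (iii), on $D$ and $\gamma$.
\end{theorem}

\begin{remark}
For the Markov chain of \cite{GJS}, the set $\{X\le B\}$ is finite and $Q$ has a finite mean given the state. Part (i) therefore contains the recurrence statement of \cite[Theorem 1]{GJS}. The traffic assumptions in (iii) cannot be weakened. If $p_0=0$ then $\tau=\infty$, and $\tau\ge A(0)/c_0$ in all cases.
\end{remark}

\begin{remark}
Every unbounded floor, however slowly it grows, satisfies \eqref{eq:cond} for some weight function. Take $n_0=0$, $n_1=1$, and $n_{j+1}\ge2n_j$ with $\psi(n_{j+1})\ge n_j$. Let $g$ interpolate linearly between the values $g(n_j)=j$. The gaps $n_{j+1}-n_j$ are nondecreasing, so $g$ is concave. For $n_j\le n<n_{j+1}$ and $j\ge2$, the ratio in \eqref{eq:cond} is at least $(j-1)/(j+2)$. As a concrete example, $g(x)=\log\log(e+x)$ works for $\psi(n)=\lfloor n^c\rfloor$ with any $0<c\le1$.
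\end{remark}

We now prove Theorem \ref{thm:main}. The letter $C$ denotes constants of the kind described in the theorem, and its value may change from line to line.

\subsection*{Order of events}
Each slot has three steps.
\begin{enumerate}
\item The schedule is chosen and packets are transmitted.
\item The new files arrive.
\item The congestion controller injects packets.
\end{enumerate}
Let $\cF_t$ be the history up to and including step 1 of slot $t$. It contains the sizes of all earlier files and all random choices made so far. The batch of slot $t$ is independent of $\cF_t$. We write $\E_t=\E[\,\cdot\,|\cF_t]$. Note that \eqref{eq:floor} is assumed only at the beginning of a slot.

\subsection*{State of the system}
Fix an integer $M\ge1$, to be chosen later, and split the residuals at level $M$:
\[
y_s=\sum_{f\text{ at }s}\min\{U_f,M\},\qquad Z=\sum_f(U_f-M)^+ .
\]
Let $\cI$ be the disjoint union of $\cK$ and $\cU$, and put $v=(q,y)\in\Zp^{\cI}$. With $|\cdot|$ denoting the $\ell_1$ norm,
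\begin{equation}\label{eq:compare}
N_s\le y_s\le MN_s,\qquad X\le|v|,\qquad Q=|v|+Z .
\end{equation}
Let $A^{M}(t)$ be the sum of $(\text{size}-M)^+$ over the files arriving in slot $t$, and let $e(M)=\E[A^M(t)]$. Since $A^M(t)\le A(t)$, dominated convergence gives $e(M)\to0$ as $M\to\infty$.

\subsection*{Lyapunov analysis}
We begin with the only properties of the scheduler that we need.

\begin{lemma}\label{lem:schedule}
In every slot,
\[
\sum_kz_kw_k\ge\sum_s(\rho_s+\epsilon)g(\hat q_s)-c_0\,g(r_{max}).
\]
Moreover, if some MAC-layer queue is nonempty, then at least one packet is transmitted.
\end{lemma}
\begin{proof}
Sum $w_k$ along the route of $s$, from its longest queue to the destination. The sum telescopes to $g(\hat q_s)$. These queues use distinct links and all link weights are nonnegative, so the weights $W_\ell$ on the route of $s$ add up to at least $g(\hat q_s)$. By the choice of $r=r(t)$ and by \eqref{eq:capacity},
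\begin{equation}\label{eq:mw}
\sum_\ell r_\ell W_\ell\ge\sum_\ell\mu_\ell W_\ell\ge\sum_s(\rho_s+\epsilon)g(\hat q_s).
\end{equation}
Link $\ell$ contributes $r_\ell W_\ell$ to $\sum_kz_kw_k$ unless its chosen queue has fewer than $r_\ell$ packets. In that case its contribution is nonnegative and $r_\ell W_\ell\le r_{max}g(r_{max})$. This proves the inequality. If some queue is nonempty, then \eqref{eq:mw} is positive. Some link then has $r_\ell\ge1$ and $W_\ell>0$, and its chosen queue is nonempty.
\end{proof}

For $k\in\cK$ and $s\in\cU$, let $\sigma_k(v)=q_k$ and $\sigma_s(v)=y_s+\sum_{k\in P_s}q_k$. With $\theta=\epsilon/(4\bar\rho+\epsilon)$, define
\begin{equation}\label{eq:L}
\lambda_i(v)=\frac{g(\sigma_i(v))}{1+g(|v|)},\qquad
L(v)=\sum_{i\in\cI}v_i\lambda_i(v)+\theta\sum_sy_s .
\end{equation}
One can think of $\lambda_i\in[0,1)$ as the price of a packet in position $i$. Neither the function $L$ nor the constant $\Lambda:=|\cI|+2$ depends on $M$. Slow variation implies that the prices can be treated as constants when $L$ is differenced.

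\begin{lemma}\label{lem:L}
The function $L$ has the following properties on $\Zp^\cI$.
\begin{itemize}
\item[(i)] $|L(v)-L(v')|\le\Lambda|v-v'|$, $0\le L(v)\le\Lambda|v|$, and $L(v)\to\infty$ as $|v|\to\infty$.
\item[(ii)] For every fixed $u\in\mathbb{Z}^\cI$, as $|v|\to\infty$ with $v,v+u\in\Zp^\cI$,
\[
L(v+u)-L(v)=\sum_{i\in\cI}\lambda_i(v)u_i+\theta\sum_{s\in\cU}u_s+o(1).
\]
\end{itemize}
\end{lemma}

The floor enters the proof only through the next lemma. It says that a waiting packet has asymptotically the same price as a packet in the longest queue of its route.

\begin{lemma}\label{lem:price}
Fix $M$. As $|v|\to\infty$, uniformly over states that satisfy \eqref{eq:floor},
\[
\lambda_s(v)=\frac{g(\hat q_s)}{1+g(|v|)}+o(1)\quad\text{for all }s\in\cU,\qquad
\max_{s\in\cU}\lambda_s(v)=1-o(1).
\]
\end{lemma}

Lemmas \ref{lem:L} and \ref{lem:price} are proved in the appendices. They lead to the following drift estimate.

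\begin{proposition}\label{prop:drift}
For every $\eta>0$, there are an integer $B\ge1$, $\cF_t$-measurable variables $V(t)$ and $\cF_{t+1}$-measurable variables $\xi(t)$ such that
\[
0\le V(t)\le\Lambda Q(t),\qquad V(t+1)-V(t)\le\xi(t),\qquad|\xi(t)|\le\Lambda(2c_0+A(t)),
\]
and
\begin{equation}\label{eq:drift}
\E_t[\xi(t)]\le\eta-\frac\epsilon2\one\{X(t)>B\}.
\end{equation}
\end{proposition}
\begin{proof}
Choose $M$ with $\Lambda e(M)\le\eta/2$. Let $v=v(t)$, and let $v+u$ be its value after steps 1 and 2 of slot $t$. Then $|u|\le R:=2c_0+A(t)$, and $R$ is integrable and independent of $\cF_t$.

\textit{Transmissions and arrivals.}
Let $\delta(x,R)$ be the supremum of the absolute error in Lemma \ref{lem:L}(ii) over $|v|\ge x$ and $|u|\le R$. It is at most $(\Lambda+2)R$, and it tends to zero as $x\to\infty$ for each $R$. Hence $\E[\delta(x,R)]\to0$. We also have $0\le u_s\le A_s(t)$ and
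\[
\sum_{k\in\cK}\lambda_k(v)u_k=-\frac{\sum_kz_kw_k}{1+g(|v|)} .
\]
Using Lemmas \ref{lem:schedule} and \ref{lem:price} and $\theta\bar\rho\le\epsilon/4$, we obtain, as $|v|\to\infty$,
\[
\E_t[L(v+u)-L(v)]\le\sum_s\rho_s\lambda_s(v)+\frac\epsilon4-\sum_s(\rho_s+\epsilon)\lambda_s(v)+o(1)\le-\frac{3\epsilon}4+o(1).
\]
So there is $B_0\ge1$ such that
\begin{equation}\label{eq:neg}
\E_t[L(v+u)-L(v)]\le-\epsilon/2\qquad\text{whenever }|v|\ge B_0 .
\end{equation}

Next, let $k$ be the ingress queue of $s$. At every point $v'\in\Zp^\cI$ we have $\sigma_k\le\sigma_s$, and hence $\lambda_k\le\lambda_s$. By Lemma \ref{lem:L}(ii), moving one unit from $y_s$ to $q_k$ changes $L$ by at most $-\theta+o(1)$. We enlarge $B_0$ so that such a move never increases $L$ when $|v'|\ge B_0$.

\textit{The Lyapunov function.}
Choose $\beta\ge\Lambda B_0$ so large that $\E[\Lambda R\min\{1,\Lambda R/\beta\}]\le\eta/2$. Let
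\[
\phi(x)=\int_0^x\min\{1,(w/\beta-1)^+\}\,dw,\qquad V=\phi(L(v))+\Lambda Z .
\]
The function $\phi$ is nondecreasing and $1$-Lipschitz. It vanishes on $[0,\beta]$ and has slope one on $[2\beta,\infty)$. By \eqref{eq:compare}, $0\le V\le\Lambda Q$. Let $\xi(t)$ be the change of $V$ in steps 1 and 2 of slot $t$. Since $|u|+A^M(t)\le R$, we have $|\xi(t)|\le\Lambda R$.

The derivative $\phi'$ takes values in $[0,1]$ and is $1/\beta$-Lipschitz. Therefore
\[
\phi(x+h)-\phi(x)\le\phi'(x)h+|h|\min\{1,|h|/\beta\}.
\]
If $\phi'(L(v))>0$, then $L(v)>\beta$, so $|v|>B_0$ and \eqref{eq:neg} applies. Thus
\[
\E_t[\xi(t)]\le-\frac\epsilon2\phi'(L(v))+\frac\eta2+\Lambda e(M).
\]
Choose $B$ such that $|v|>B$ implies $L(v)\ge2\beta$. Since $X\le|v|$, this gives \eqref{eq:drift}.

\textit{Injections.}
It remains to show that step 3 does not increase $V$. Perform the injections one packet at a time, and let $v'$ be the current value of $(q,y)$. If the injecting file has residual greater than $M$, then $Z$ drops by one and one coordinate of $v'$ rises by one. The term $\phi(L)$ rises by at most $\Lambda$, so $V$ does not increase. Otherwise $Z$ and $|v'|$ are unchanged, and one unit moves from some $y_s$ to the ingress queue of $s$. If $|v'|\ge B_0$, then $L$ does not increase. If $|v'|<B_0$, then $\phi(L)=0$ both before and after the move.
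\end{proof}

Parts (i) and (ii) of Theorem \ref{thm:main} follow. With $\eta=\epsilon/4$, summing \eqref{eq:drift} over $t<\tau_B\wedge n$ gives
\[
0\le\E[V(\tau_B\wedge n)]\le\Lambda Q(0)+\frac\epsilon4-\frac\epsilon4\bigl(\E[\tau_B\wedge n]-1\bigr).
\]
Letting $n\to\infty$ proves (i). For an arbitrary $\eta$ and the corresponding $B$, summing over $t<T$ gives
\[
\frac1T\sum_{t<T}\Pp(X(t)>B)\le\frac2\epsilon\Bigl(\eta+\frac{\Lambda Q(0)}T\Bigr),
\]
which proves (ii).

\subsection*{Emptying the network}
A state with $X\le B$ can still contain a few enormous files, and the service discipline may try to avoid them. To handle such states, we find a gap among the residuals and show that the files above the gap must make progress.

\begin{lemma}\label{lem:empty}
Under the assumptions of Theorem \ref{thm:main}(iii), there is an $(\cF_n)$-martingale $\cM_n$ with $\cM_0=0$ and $|\cM_{t+1}-\cM_t|\le C(1+A(t))$ such that
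\begin{equation}\label{eq:path}
n\le C(1+Q(0))+\cM_n\qquad\text{for all integers }0\le n\le\tau .
\end{equation}
\end{lemma}
\begin{proof}
Apply Proposition \ref{prop:drift} with $\eta=\epsilon/8$, and let $\cM^0_n=\sum_{t<n}(\xi(t)-\E_t[\xi(t)])$. From $V(n)\ge0$ we get
\begin{equation}\label{eq:large}
\#\{t<n:X(t)>B\}\le\frac n4+\frac2\epsilon\bigl(\Lambda Q(0)+\cM_n^0\bigr).
\end{equation}
Set $m_0=0$. For $j=1,\dots,B+1$ in turn, define $T_j$ and then choose an integer $m_j>m_{j-1}$ so that
\begin{equation}\label{eq:levels}
T_j=(D+1)\bigl(|\cK|B(1+m_{j-1})+1\bigr),\qquad
T_j\,p_0^{-T_j}e(m_j)\le\frac1{4(B+1)} .
\end{equation}
Let $G_j(t)$ be the event that $X(t)\le B$ and no residual $U_f(t)$ lies in $(m_{j-1},m_j]$. If $X(t)\le B$, there are at most $B$ waiting files, so $G_j(t)$ holds for some $j\le B+1$.

Fix $j$. Call the injection of a packet \textit{large} if the residual of its file exceeds $m_j$ just before it. Let $I_j(n)$ count the large injections in slots $0,\dots,n-1$. Each of them lowers $\sum_f(U_f-m_j)^+$ by one, so
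\begin{equation}\label{eq:I}
I_j(n)\le Q(0)+e(m_j)n+\cM^j_n,\qquad\cM^j_n:=\sum_{t<n}\bigl(A^{m_j}(t)-e(m_j)\bigr).
\end{equation}

Let $H_j(t)$ be the event that $G_j(t)$ holds and no file arrives in slots $t,\dots,t+T_j-1$. We claim that if $H_j(t)$ holds and $t+T_j<\tau$, then a large injection occurs in one of these slots. Suppose not. Then only files with $U_f(t)\le m_{j-1}$ inject, so at most $B(1+m_{j-1})$ packets visit the MAC layer during these slots. Each is transmitted at most $|\cK|$ times. On the other hand, $Q(t+T_j)>0$ and there are no arrivals, so $Q$ is positive throughout. Since the controller does not stall, Lemma \ref{lem:schedule} gives a transmission in each block of $D+1$ slots. By \eqref{eq:levels} there are more than $|\cK|B(1+m_{j-1})$ blocks, a contradiction.

Define $Y_t(n)=\Pp(H_j(t)|\cF_n)$ for $n\ge t$. Then $Y_t(t)=p_0^{T_j}\one_{G_j(t)}$, and $Y_t(n)=\one_{H_j(t)}$ for $n\ge t+T_j$. Hence
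\[
\widetilde\cM^j_n:=\sum_{t<n}\bigl(Y_t(t)-Y_t(n)\bigr)
\]
is a martingale whose increments $\sum_{t\le n}(Y_t(n)-Y_t(n+1))$ have at most $T_j$ nonzero terms and are bounded by $T_j$. For $n\le\tau$, the claim gives
\[
\sum_{t<n}Y_t(n)\le T_j+T_jI_j(n).
\]
Indeed, at most $T_j$ indices satisfy $t+T_j\ge n$, and each large injection accounts for at most $T_j$ of the others. Together with \eqref{eq:levels} and \eqref{eq:I}, this yields
\[
\#\{t<n:G_j(t)\text{ holds}\}\le\frac n{4(B+1)}+p_0^{-T_j}\Bigl(T_j(1+Q(0))+T_j\cM_n^j+\widetilde\cM_n^j\Bigr).
\]
Add these $B+1$ inequalities to \eqref{eq:large}. The left sides total at least $n$, and the terms linear in $n$ on the right total $n/2$. Rearranging gives \eqref{eq:path}, where $\cM$ is a fixed linear combination of $\cM^0$, the $\cM^j$ and the $\widetilde\cM^j$. Its increments obey the stated bound.
\end{proof}

We can now prove part (iii). Let $\nu=\tau\wedge n$ with $n\ge1$. Since $\E[\cM_\nu]=0$, \eqref{eq:path} gives $\E[\nu]\le C(1+Q(0))$, and the bound on $\E[\tau]$ follows.

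For $\gamma>1$ we use the inequalities of Burkholder and Rosenthal \cite[Theorems 2.10 and 2.12]{HH}. For martingale differences $d_0,\dots,d_{n-1}$, they give a constant $c_\gamma$, depending only on $\gamma$, such that
\[
\E\Bigl|\sum_td_t\Bigr|^\gamma\le c_\gamma\sum_t\E|d_t|^\gamma\qquad(1<\gamma\le2),
\]
and
\[
\E\Bigl|\sum_td_t\Bigr|^\gamma\le c_\gamma\sum_t\E|d_t|^\gamma+c_\gamma\E\Bigl[\Bigl(\sum_t\E_t[d_t^2]\Bigr)^{\gamma/2}\Bigr]\qquad(\gamma>2).
\]
Take $d_t=(\cM_{t+1}-\cM_t)\one\{t<\nu\}$. Then $\E_t|d_t|^\gamma\le C\one\{t<\nu\}$, and $\E_t[d_t^2]\le C\one\{t<\nu\}$ if $\gamma>2$. Thus $\E|\cM_\nu|^\gamma\le C\E[\nu^{\max\{1,\gamma/2\}}]$. By \eqref{eq:path} and Jensen's inequality,
\[
\E[\nu^\gamma]\le C(1+Q(0))^\gamma+C\bigl(\E[\nu^\gamma]\bigr)^{\max\{1/\gamma,1/2\}} .
\]
The last exponent is less than one and $\E[\nu^\gamma]$ is finite. Hence $\E[\nu^\gamma]\le C(1+Q(0))^\gamma$, and we let $n\to\infty$.

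Finally, at most $c_0$ packets leave per slot, so $Q(t)\le c_0\tau$ for $t<\tau$. Consequently $\sum_{t<\tau}Q(t)^{\gamma-1}\le c_0^{\gamma-1}\tau^\gamma$. Our constants are uniform over controllers and disciplines. The moment bound therefore also applies, conditionally on the past, from any time at which the network is empty. There are at most $T$ such times before $T$, so
\[
\sum_{t<T}\E[Q(t)^{\gamma-1}]\le C(1+Q(0))^\gamma+CT .
\]
This completes the proof of Theorem \ref{thm:main}.

\section{Necessity of the Weight Condition}\label{sec:converse}
We now show that \eqref{eq:cond} cannot be relaxed, even for very regular traffic.

\begin{theorem}\label{thm:converse}
Let $g$ be a weight function and $\psi$ a floor for which \eqref{eq:cond} fails. Then there is a network with two single-hop sources, and an arrival law strictly inside its capacity region, with the following properties. All files have the same size $m$, the numbers of arrivals at the two sources are independent and have finite moments of all orders, and $p_0>0$. If the network starts empty and serves the oldest files first, then:
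\begin{itemize}
\item[(i)] Some controller with floor $\psi$ that does not stall gives $\E[\tau]=\infty$.
\item[(ii)] If $\limsup_ng(\psi(n))/g(2n)<1$, then under some such controller, with positive probability, $Q(t)\ge2t/15$ for all $t$.
\end{itemize}
When $\psi(n)=n$, both controllers are ingress window schemes with window sizes between $1$ and $m$.
\end{theorem}

Part (ii) applies to $g(x)=x^\alpha$ for every $0<\alpha\le1$. The controllers use the history of both sources, so the theorem limits guarantees that are uniform over controllers and says nothing about a particular version of TCP. Combining the two theorems gives the characterization.

\begin{corollary}
For a weight function $g$ and a floor $\psi$, condition \eqref{eq:cond} holds if and only if $\E[\tau]<\infty$ for every network, every arrival law strictly inside $\cC$ with $p_0>0$, every nonidling discipline, and every controller with floor $\psi$ that does not stall. If the controllers range instead over the ingress and end-to-end window schemes of Section \ref{sec:system}, the necessary and sufficient condition is that $g$ is slowly varying.
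\end{corollary}

\subsection{The Network and the Controller}
Choose an integer $b\ge2$ such that $\liminf_ng(\psi(n))/g(2n)<1-1/b$. If the upper limit is also less than one, choose $b$ so that it too is less than $1-1/b$. Put
\[
a=2b-1,\qquad m=192b,\qquad\rho_1=\rho_2=\rho=b-\tfrac14,\qquad\cR=\{(a,0),(0,a),(b,b)\}.
\]
The load is strictly inside $\cC$ because $\rho<b$. However, $2\rho>a$, so the schedule $(b,b)$ has to be used often. The controller will prevent this by keeping the two MAC-layer queues unequal.

Let $\psi_n=\max\{\psi(n),a\}$. Call $n$ \textit{bad} if $n\ge3a$ and
\begin{equation}\label{eq:bad}
b\,g(\psi_n)<(b-1)g(2n).
\end{equation}
Since $g$ is unbounded, infinitely many $n$ are bad. In case (ii), all sufficiently large $n$ are bad.

\subsection*{Arrivals}
Choose bad integers $n_1<n_2<\cdots$ with $n_{k+1}\ge n_k^8$, and let $\pi_k=e^{-\sqrt{n_k}}$. Take $n_1$ so large that
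\begin{equation}\label{eq:pi}
m\sum_k\pi_k\lceil n_k/2\rceil\le\frac1{32},\qquad\sum_{j\ge k}\pi_j\le2\pi_k\quad\text{for all }k,
\end{equation}
and, in case (ii), so that all $n\ge n_1$ are bad. Independently at each source and in each slot, a \textit{$k$-batch} of $\lceil n_k/2\rceil$ files arrives with probability $\pi_k$. A single file arrives with probability $\rho/m-\sum_k\pi_k\lceil n_k/2\rceil$, and otherwise nothing arrives. Each source has load $\rho$, and all moments are finite. The probability that a source receives anything in a slot is at most $\rho/m<1/2$. Files that arrive together are ranked by age in a fixed order.

\subsection*{Phases}
By default the controller injects every packet at once. When a $k$-batch at source 1, and nothing else, arrives at an empty network, it instead starts a \textit{run} of consecutive phases, beginning with the next slot. A phase has a bad parameter $n$ and lasts $T=16n$ slots. At its start, one or both sources are declared \textit{high}. In the injection step that precedes each slot of the phase, each source acts as follows.
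\begin{enumerate}
\item Each of the $\psi_n$ oldest files at the source (all of them, if there are fewer) injects one packet if it has none in the MAC-layer queue.
\item If the source is high, it injects further packets, called \textit{extra}, while its queue is shorter than $bn$. These are always taken from the oldest waiting file.
\end{enumerate}
A phase is \textit{typical} if each source receives between $\rho T-n$ and $\rho T+n$ packets during it. The run is abandoned in favor of the default rule after an atypical phase, or as soon as a source holds more than $n$ files.

During a run, a source with $F\le n$ files has at least $\min\{F,\psi_n\}\ge\psi(F)$ packets in its queue. So the controller has floor $\psi$, and it does not stall, with $D=0$. If $\psi(n)=n$, then every file has between $1$ and $m$ packets in the ingress queue after each injection step. Taking this number as its window gives an ingress window scheme.

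Let $Q_s$ be the total number of packets at source $s$, and define
\[
\Gamma_n=\bigl\{(Q_1,Q_2):Q_1+Q_2\ge6bT,\ \max\{Q_1,Q_2\}\le7bT\bigr\},\qquad T=16n .
\]
A run started by a $k$-batch begins with $Q_1\in[96bn_k,\,96b(n_k+1)]$ and $Q_2=0$, which is a point of $\Gamma_{n_k}$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:phase}
Suppose that a typical phase with parameter $n$ starts in $\Gamma_n$, that each high source starts with at least $3bT$ packets, and that the earlier phases of the run had parameters at most $n$. Then:
\begin{itemize}
\item[(i)] The run is not abandoned during the phase, and $Q$ stays at or above two thirds of its starting value.
\item[(ii)] Over the phase, a high source has no net gain of packets, and no source gains more than $bT$.
\item[(iii)] If exactly one source is high, then $Q$ increases by at least $4n=T/4$ over the phase.
\end{itemize}
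\end{lemma}

\subsection{Proof of Instability}
\subsection*{Infinite mean emptying time}
In a run started by a $k$-batch, use $n=n_k$ in every phase. If $\min\{Q_1,Q_2\}\ge4bT$, declare both sources high. Otherwise declare high only a source with the larger $Q_s$.

By Lemma \ref{lem:phase}, a typical phase that starts in $\Gamma_n$ ends in $\Gamma_n$. In the first case, neither source gains and the sum stays at least $8bT-2bT$. In the second case, the sum increases, the larger source does not gain, and the smaller one ends below $5bT$. The network therefore cannot empty while the phases are typical.

Let $k\ge2$ and $J=\lfloor1/(16\pi_kT)\rfloor\le e^{\sqrt n}$. By \eqref{eq:pi}, the probability that a $j$-batch with $j\ge k$ arrives in slots $1,\dots,JT$ is at most $4\pi_kJT\le1/4$. Delete all such batches from the arrival sequence. The remaining work per slot at a source lies in $[0,mn^{1/8}]$, and its mean over $T$ slots is within $T/32=n/2$ of $\rho T$.

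Hoeffding's inequality \cite{Hoeffding} states that a sum of $T$ independent variables in $[0,c]$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(Tc^2))$. Take $x=n/2$ and a union bound over both sources and the $J$ blocks of $T$ slots. After the deletion, some block is atypical with probability at most
\[
4\exp\Bigl(\sqrt n-\frac{n^{3/4}}{32m^2}\Bigr),
\]
which tends to zero as $k\to\infty$. So for all large $k$, given that slot $0$ starts a run with a $k$-batch, we have $\tau\ge JT\ge1/(32\pi_k)$ with probability at least $1/2$. These starting events are disjoint and have probabilities at least $\pi_k/2$. Each large $k$ thus contributes at least $1/128$ to $\E[\tau]$, which proves Theorem \ref{thm:converse}(i).

\subsection*{Linear growth}
Now give each phase the parameter $n=\lfloor Q/(96b)\rfloor$, evaluated at its start, and declare high only a source with the larger $Q_s$. As long as the phases are typical, Lemma \ref{lem:phase}(iii) shows inductively that the parameters are nondecreasing and at least $n_k$. They are therefore bad. Each phase starts with $6bT\le Q\le7bT$, and hence in $\Gamma_n$.

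A typical phase increases $Q$ by at least $4n\ge Q/(28b)$. So if the first $j$ phases are typical, the next one has parameter at least $\frac67n_k(1+\frac1{28b})^j$. By Chebyshev's inequality, a phase with parameter $n$ is atypical with conditional probability at most $32\,\mathrm{Var}(A_1(0))/n$. The sum of these bounds over all phases is $O(1/n_k)$, which is less than one for large $k$. With positive probability, then, slot $0$ starts a run in which every phase is typical.

On this event, consider a phase of length $T$ that starts at time $t_0$. We have $Q(t_0)\ge Q(1)+(t_0-1)/4\ge t_0/4$ and $Q(t_0)\ge T$. Every time $t$ in the phase therefore satisfies $t\le5Q(t_0)$, and $Q(t)\ge\frac23Q(t_0)\ge2t/15$. This proves Theorem \ref{thm:converse}(ii).

\section{Conclusions}\label{sec:conclusion}
For fixed routes and i.i.d.\ arrivals, a back-pressure scheduler with concave weights needs very little from the congestion controller. A floor $\psi$ matched to the weights by \eqref{eq:cond} keeps the number of files and the MAC-layer queues stable at every load strictly inside the capacity region. If sources do not stall and slots without arrivals occur, the same condition is necessary and sufficient for every such system to empty in finite mean time. In particular, the logarithmic scheduler of \cite{GJS} tolerates end-to-end windows, unbounded windows and heavy-tailed files of finite mean. We have not treated packet losses, adaptive routing, or the CSMA implementation studied in \cite{GJS}.

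\appendices
\section{Proof of Lemma \ref{lem:L}}
Let $\Delta(x)=g(x+1)-g(x)$ for $x\in\Zp$. By concavity, $\Delta$ is nonincreasing and
\[
x\Delta(x)\le g(x),\qquad x\Delta(x)\le2\bigl(g(x)-g(x/2)\bigr).
\]
The last expression is $o(g(x))$ by slow variation. Since $g$ is increasing and unbounded,
\[
\omega(n):=\max_{0\le x\le n}\frac{x\Delta(x)}{1+g(n)}
\]
satisfies $\omega(n)\le1$ and $\omega(n)\to0$.

Let $v'$ be obtained from $v$ by adding one to coordinate $j$, and let $n=|v|$. For each $i$ we have $v_i\le\sigma_i(v)\le n$ and $\sigma_i(v')-\sigma_i(v)\in\{0,1\}$. Write
\[
\lambda_i(v')-\lambda_i(v)=\frac{g(\sigma_i(v'))-g(\sigma_i(v))}{1+g(n+1)}-\lambda_i(v)\frac{\Delta(n)}{1+g(n+1)} .
\]
This is a difference of two numbers in $[0,\Delta(\sigma_i(v))/(1+g(n))]$. Therefore
\begin{equation}\label{eq:dl}
|\lambda_i(v')-\lambda_i(v)|\le\frac{g(1)}{1+g(n)},\qquad v_i|\lambda_i(v')-\lambda_i(v)|\le\omega(n).
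\end{equation}
Moreover,
\begin{equation}\label{eq:step}
L(v')-L(v)=\lambda_j(v')+\theta\one\{j\in\cU\}+\sum_iv_i\bigl(\lambda_i(v')-\lambda_i(v)\bigr).
\end{equation}

\begin{proof}[Part (i)]
By \eqref{eq:dl}, \eqref{eq:step} and $\theta\le1$, a unit step changes $L$ by at most $2+|\cI|=\Lambda$. This gives the Lipschitz bound, and $L(0)=0$ gives $L(v)\le\Lambda|v|$. Some coordinate has $v_i\ge n/|\cI|$, and concavity gives $g(\sigma_i(v))\ge g(n)/|\cI|$ for it. Hence $L(v)\ge ng(n)/(|\cI|^2(1+g(n)))$, which tends to infinity.
\end{proof}
\begin{proof}[Part (ii)]
Join $v$ to $v+u$ by $|u|$ unit steps within $\Zp^\cI$. Every point on the path has norm at least $|v|-|u|$. By \eqref{eq:dl}, the prices along the path differ from those at $v$ by $o(1)$, and the last sum in \eqref{eq:step} is $o(1)$ at every step. Adding \eqref{eq:step} over the steps, with the sign reversed for downward steps, gives the expansion.
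\end{proof}

\section{Proof of Lemma \ref{lem:price}}
Fix $s$ and let $n=\max\{N_s,S_s\}$. By \eqref{eq:compare}, $\sigma_s=y_s+S_s\le(M+1)n$. We also have $S_s\ge\psi(n)$. This follows from \eqref{eq:floor} if $n=N_s$, and from $\psi(n)\le n$ if $n=S_s$. Since $\hat q_s\ge S_s/|\cK|$, we get, for $\sigma_s>0$,
\[
1\ge\frac{g(\hat q_s)}{g(\sigma_s)}\ge\frac{g(\psi(n)/|\cK|)}{g((M+1)n)} .
\]
As $\sigma_s\to\infty$ we have $n\to\infty$, and the right side tends to one by \eqref{eq:cond} and slow variation. So for each $\delta>0$ there is a constant $c_\delta$ such that, in all states satisfying \eqref{eq:floor},
\[
0\le g(\sigma_s)-g(\hat q_s)\le\delta g(\sigma_s)+c_\delta\le\delta g(|v|)+c_\delta .
\]
Dividing by $1+g(|v|)$ proves the first statement. Every queue lies on some route, so $\max_s\sigma_s\ge|v|/|\cU|$. The second statement then follows from slow variation. \qed

\section{Proof of Lemma \ref{lem:phase}}
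Three facts hold as long as the run continues.
\begin{itemize}
\item[(a)] \textit{Source $s$ holds at most $a+Q_s/m$ files.} Since $\psi_n\ge a$, each of the $a$ oldest files has a packet in the queue at the beginning of every slot. At most $a$ packets are sent, oldest files first, so only these files are served. A file that is among the $a$ oldest stays among them until it leaves. All other files therefore still have their $m$ packets.
\item[(b)] \textit{A queue holds at most $bn$ extra packets and at most $\psi_n\le n$ other packets.} An extra packet is injected only into a queue shorter than $bn$. Any other packet belongs to one of the $\psi_n$ oldest files, and each file has at most one such packet in the queue. Here we use that the earlier parameters were at most $n$.
\item[(c)] \textit{If a file has an extra packet in the queue, then no older file at that source is waiting.} This holds because extra packets come from the oldest waiting file.
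\end{itemize}

\begin{proof}[Part (i)]
Since $\rho T=bT-4n$, a source receives at most $bT$ packets in a typical phase. Thus $Q_s\le8bT=128bn$ throughout. By (a), the source holds at most $a+2n/3\le n$ files, so the run is not abandoned. At most $2bT$ packets leave during the phase, and $Q$ starts at $6bT$ or more.
\end{proof}
\begin{proof}[Part (ii)]
The bound $bT$ on the gain was just shown. Suppose, by symmetry, that source 1 is high. It keeps at least $3bT-aT\ge bn$ packets, so $q_1\ge bn$ in every slot of the phase. By (b) and concavity,
\[
g(q_2)\le g((b+1)n)\le(1+1/b)g(q_1),
\]
and hence $(b-1)g(q_2)<b\,g(q_1)$. This says that $(b,b)$ has strictly greater weight than $(0,a)$. So source 1 sends at least $b$ packets in every slot, and it has no net gain over the phase.
\end{proof}
\begin{proof}[Part (iii)]
Suppose that only source 1 is high. If $q_2\le\psi_n$, then \eqref{eq:bad} and $q_1\ge bn\ge2n$ give $b\,g(q_2)<(b-1)g(q_1)$, so $(a,0)$ has strictly greater weight than $(b,b)$. Thus $(b,b)$ is used only when $q_2>\psi_n$. In such a slot, queue 2 sends $b$ packets and, by (b), holds an extra packet beforehand.

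No extra packet enters queue 2 during the phase. If it has none at the start, then $(b,b)$ is never used. Otherwise let $f$ be the youngest file that has one. By (c), older files inject nothing, and $f$ injects nothing while it has a packet in the queue. The queued packets of $f$ and of older files number at most $(b+1)n$ and include all the extra packets. They are sent before any other packet of source 2. Hence $(b,b)$ is used in at most $\lceil(b+1)n/b\rceil\le2n$ slots.

Since $2b=a+1$, at most $aT+2n$ packets leave during the phase. At least $2\rho T-2n=aT+6n$ packets arrive. So $Q$ increases by at least $4n$.
\end{proof}

\end{document}
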